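\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}[section]
\newcommand{\PF}{\textnormal{\texttt{PF}}}
\newcommand{\RA}{\textnormal{\texttt{Reanchor}}}
\newcommand{\rt}{\mathtt{root}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathsf{T}}

\title{Collaborative Tree Exploration\\ in $2n/k+O(D\log k\log D)$ Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In collaborative tree exploration, $k\ge2$ synchronous robots with unrestricted communication must traverse every edge of an unknown tree and come back to its root. For trees with $n$ nodes, depth $D$ and maximum degree $\Delta$, Cosson, Massouli\'e and Viennot showed that $2n/k+O(D^2\log\min\{k,\Delta\})$ rounds suffice. Cosson and Massouli\'e recently obtained $2n/k+O(D\log^2k)$. We give a deterministic algorithm that takes
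\[
\frac{2n}{k}+O\Big(D\,\log k\,\log\big(1+\min\{k,D/s\}\big)\Big)
\quad\text{rounds, where}\quad s=\frac{\log k}{\log\min\{k,\Delta\}}\ge1 .
\]
Up to a constant factor, its overhead over $2n/k$ never exceeds either earlier bound. It is asymptotically smaller than both when $D/s\to\infty$ and $D=k^{o(1)}$. We also prove a matching lower bound for deterministic algorithms whenever $\Delta\ge3$ and $D\ge120s$. In particular, when degrees are unrestricted, the optimal deterministic overhead is $\Theta(D\log k\log\min\{k,D\})$ for all $k\ge2$ and $D\ge120$.
\end{abstract}

\section{Introduction}

\paragraph{Problem setting.}
Collaborative tree exploration was introduced by Fraigniaud, G\k{a}sieniec, Kowalski and Pelc~\cite{FGKP}. A team of $k$ robots starts at the root of an unknown tree. In one round, each robot crosses an edge or stays where it is. The edges incident to a node become known when that node is first visited, and the robots share all their information. The task ends once every edge has been crossed and every robot is back at the root.

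Each edge must be crossed twice, so a tree with $n$ nodes takes at least $2(n-1)/k$ rounds. We study the \emph{overhead} of an algorithm, which is its number of rounds minus $2n/k$. With a map, a tree of depth $D$ can be explored with overhead $O(D)$. The question is how large the overhead must be without one.

\paragraph{Main results.}
For integers $k\ge2$, $D\ge1$ and $\Delta\ge2$, put
\begin{equation}\label{eq:B}
s=\frac{\log k}{\log\min\{k,\Delta\}},\qquad
\Lambda=\log\big(1+\min\{k,D/s\}\big),\qquad
B(D,\Delta)=D\,\Lambda\log k .
\end{equation}
Theorem~\ref{th:upper} gives a deterministic algorithm with overhead $O(B(D,\Delta))$ on every tree of depth at most $D$ and maximum degree at most $\Delta$. The algorithm is not told $n$, $D$ or $\Delta$. For $D\ge2$ its overhead is in particular $O(D\log k\log D)$.

Theorem~\ref{th:lower} shows that every deterministic algorithm has overhead $\Omega(B(D,\Delta))$ on some such tree, provided that $\Delta\ge3$ and $D\ge120s$. A condition of this kind is needed. If $\Delta\le k$ and $D\le s$, then $\Delta^D\le k$, and a team that splits evenly at each node finishes in $2D$ rounds. We do not determine the optimal overhead for $s<D<120s$, and we prove no lower bound for randomized algorithms.

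\paragraph{Useful context and related works.}
The first guarantee for the problem was $O(n/\log k+D)$ rounds~\cite{FGKP}. Brass, Cabrera-Mora, Gasparri and Xiao~\cite{BCGX} began the study of the overhead, with a bound of $O((D+k)^k)$. Our starting point is the Breadth-First Depth-Next algorithm (\texttt{BFDN}) of Cosson, Massouli\'e and Viennot~\cite{CMV}. The table lists its guarantee and the later ones.

\begin{center}
\begin{tabular}{ll}
\hline
Reference & Overhead\\
\hline
Cosson, Massouli\'e and Viennot \cite{CMV} & $O(D^2\log\min\{k,\Delta\})$\\
Cosson \cite{C24} & $O(Dk^{\log_2k-1})$\\
Cosson and Massouli\'e \cite{CM24} & $O(Dk)$\\
Cosson and Massouli\'e \cite{CM26} & $O(D\log^2k)$\\
Theorem \ref{th:upper} & $O(D\log k\log(1+\min\{k,D/s\}))$\\
\hline
\end{tabular}
\end{center}

To our knowledge, the best previous bound is the minimum of those in \cite{CMV} and \cite{CM26}. Theorem~\ref{th:upper} recovers the first because $\Lambda\le D/s$, and the second because $\Lambda\le\log(1+k)$. It improves on both by an unbounded factor when $D/s\to\infty$ and $D=k^{o(1)}$. For instance, with unrestricted degrees and $D=\Theta(\log k)$, both earlier bounds are of order $\log^3k$, while the optimal deterministic overhead is $\Theta(\log^2k\log\log k)$.

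For synchronous robots, Dynia, \L opusza\'nski and Schindelhauer~\cite{DLS} proved that the deterministic competitive ratio is $\Omega(\log k/\log\log k)$. This gives an overhead of $\Omega(D\log k/\log\log k)$ on some trees. Disser et al.~\cite{DMNSS} proved a lower bound of $\Omega(D^2)$ for $k=n$ and particular depths. The bound $\Omega(D\log^2k)$ is known for large depths in the \emph{asynchronous} model, where an adversary decides which robot moves~\cite{CM25}. Theorem~\ref{th:lower} gives it for synchronous robots as soon as $D\ge\max\{k,120s\}$, even when $\Delta=3$. Our hard trees have far more than $kD$ nodes, so they give no new bound on the competitive ratio.

Our algorithm builds directly on two earlier works. The reduction to a two-player game, the tree-mining game, is due to Cosson~\cite{C24}. From \cite{CM26} we take the flow that minimizes a power energy with exponent $1+\Theta(1/\log k)$, the repair rule that rounds this flow, and the form of the potential used to analyze that rule. The treatment of a deletion as an unbounded elongation, and the telescoping estimate that yields $\log^2k$, also come from \cite{CM26}. We add two ingredients. The first is an edge-by-edge estimate: the flow lost by an edge at distance $i$ from a change in the tree is bounded in proportion to $1/i$. This produces the factor $\log D$. The second is a virtual path of length $s$ below each leaf, which turns $1/i$ into $1/(i+s)$ and gives the dependence on $\Delta$.

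Our lower bound follows the recursive scheme of Bubeck, Coester and Rabani~\cite{BCR}, on which \cite{CM25} also relies. In that scheme, two copies of a hard instance first advance together, then race, and the leading copy is dropped. We replace the race by a tournament among many copies, which gives the right bound at small depths. We then force synchronous robots to play this game by hiding the continuation of the tree inside large subtrees. All the proofs below are self-contained.

\paragraph{Structure of paper.}
Section~\ref{sec:algo} presents the algorithm and derives Theorem~\ref{th:upper} from one lemma. Section~\ref{sec:game} proves that lemma by analyzing the tree-mining game. Section~\ref{sec:lower} proves the lower bound.

\paragraph{Notations.}
Logarithms are natural unless a base is shown, and all constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. We write $t^+=\max\{t,0\}$. In a rooted tree, $T(v)$ is the subtree of $v$ and $\dist$ is the path distance. Each node is its own ancestor.

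We encode a distribution of mass on the nodes as a \emph{flow} $x$, where $x_v$ is the mass in $T(v)$. If the tree grows over time, a node that does not yet exist has flow $0$. We put $\|x\|=\sum_{v\ne\rt}|x_v|$. For two flows of equal total mass, $\|x-x'\|$ is the least cost of transporting one distribution to the other along the tree.

Since $\log(1+t)$ is increasing and concave, both $B$ and $B/D$ are non-decreasing in $D$ and in $\Delta$, and
\begin{equation}\label{eq:Bfacts}
\Lambda\ge\min\{1,D/s\}\log2,\qquad B(D,\Delta)\ge D\log^22,\qquad B(3D,\Delta)\le9B(D,\Delta).
\end{equation}

\section{The Padded Flow algorithm}\label{sec:algo}

\begin{theorem}\label{th:upper}
For every $k\ge2$ there is a deterministic algorithm for $k$ synchronous robots with unrestricted communication that has the following guarantee. For all $D\ge1$ and $\Delta\ge2$, it explores any tree with $n$ nodes, depth at most $D$ and maximum degree at most $\Delta$ in
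\[
\frac{2n}{k}+O\Big(D\log k\,\log\big(1+\min\{k,D/s\}\big)\Big)
\]
rounds, where $s=\log k/\log\min\{k,\Delta\}$.
\end{theorem}

We first describe an algorithm $\PF(\Delta)$, for ``Padded Flow'', that is given a degree bound $\Delta$. The last step of the proof removes this input.

\paragraph{Order of moves.}
Within a round the robots take turns, in the order $1,\dots,k$. A move counts as made as soon as it is selected. Thus an edge is \emph{explored}, and its lower endpoint is \emph{reached}, once some robot has selected it. On its turn a robot is still where it began the round, so the edges incident to its position are known.

\paragraph{Padded Flow algorithm.}
The algorithm maintains a set $L$ of reached nodes, called \emph{live}, none of which is a strict ancestor of another. Robot $i$ has a position $u_i$ and an \emph{anchor} $v_i\in L$. Initially $L=\{\rt\}$. The turn of robot $i$ is as follows.
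\begin{enumerate}
\item If $u_i$ is incident to an unexplored edge, the robot takes one such edge and its turn ends.
\item If $u_i=v_i$, write $\ell=v_i$ and let $c_1,\dots,c_m$ be the children of $\ell$ whose subtrees contain a robot. Replace $\ell$ in $L$ by $c_1,\dots,c_m$. If $L$ is now empty, stop, and let all robots walk back to the root. Otherwise call $\RA$.
\item The robot takes one step towards its anchor.
\end{enumerate}
The procedure $\RA$ changes only the anchors of the robots anchored at $\ell$. We will see that each $T(c_j)$ holds exactly one robot, and that this robot is anchored at $\ell$. Its new anchor is $c_j$. The other robots anchored at $\ell$ receive anchors in $L$ by a rule given in Section~\ref{sec:game}, which depends only on $k$, $\Delta$ and the calls made so far.

\subsection{Analysis of \PF{} and proof of Theorem~\ref{th:upper}}

A call to $\RA$ is \emph{legal} if $m\le\Delta$ and more than $m$ robots are anchored at $\ell$. Its \emph{cost} is the sum, over the robots, of the distance between the old and the new anchor. The next lemma is proved in Section~\ref{sec:game}.

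\begin{lemma}\label{lem:main}
Starting from $L=\{\rt\}$, any sequence of legal calls in which all live nodes have depth at most $D$ has total cost $O(kB(D,\Delta))$.
\end{lemma}

The following three claims are the reduction of \cite{C24}, in the form that we need.

\paragraph{Correctness.}

\begin{claim}\label{cl:robot}
If $v$ has been reached and $T(v)$ contains an unexplored edge, then $T(v)$ contains a robot.
\end{claim}
\begin{proof}
Some reached node $w\in T(v)$ is incident to an unexplored edge. By rule~1 no robot has ever left $w$ upwards, so the first robot to reach $w$ is still in $T(w)$.
\end{proof}

\begin{claim}\label{cl:inv}
Every unexplored edge lies in $T(\ell)$ for some $\ell\in L$. For each $\ell\in L$, every robot in $T(\ell)$ is anchored at $\ell$, and the subtree of each child of $\ell$ holds at most one robot.
\end{claim}
\begin{proof}
Let $c$ be a child of a live node. No anchor has ever been in $T(c)$, so the edge above $c$ can only have been crossed downwards under rule~1. This happens at most once, which proves the last assertion.

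The other two assertions hold initially. Rule~2 preserves the first one by Claim~\ref{cl:robot}, because all children of $\ell$ have been reached. It preserves the second because the only robot in $T(c_j)$ gets the anchor $c_j$. Finally, suppose that a robot enters $T(\ell)$ for a live $\ell$. It uses an explored edge, so it is moving towards its anchor. That anchor is a live node of $T(\ell)$, and hence equals $\ell$.
\end{proof}

When $L$ becomes empty, the tree is therefore explored. Moreover, in rule~2, robot $i$ and the $m$ robots below the $c_j$ are all anchored at $\ell$. So a call is legal whenever $m\le\Delta$.

\paragraph{Time complexity.}

\begin{claim}\label{cl:count}
Suppose that $t$ full rounds have been played before $L$ becomes empty, that $E$ edges have been explored, and that the calls have cost $C$ in total. Then $kt\le2E+C$.
\end{claim}
\begin{proof}
The sum $\sum_i\dist(u_i,v_i)$ starts at $0$ and is non-negative. Each of the $E$ moves under rule~1 raises it by at most $1$, and the calls raise it by at most $C$. Each of the other $kt-E$ moves lowers it by $1$.
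\end{proof}

By Lemma~\ref{lem:main} and Claim~\ref{cl:count}, $\PF(\Delta)$ terminates on trees of maximum degree at most $\Delta$. Counting the last round and the walk back, it takes at most $2n/k+O(B(D,\Delta))+D+1$ rounds.

\paragraph{Unknown degree.}
We use a doubling argument. Let $\bar D$ and $\bar\Delta$ be the largest depth and degree of the nodes visited so far, raised if necessary to $1$ and $2$. Put $\beta=B(\bar D,\bar\Delta)$, so that $\beta\le B(D,\Delta)$.

The algorithm works in epochs. An epoch starts with all robots at the root; let $D_0$ and $\beta_0$ be the values of $\bar D$ and $\beta$ at that time. Let $\hat\Delta$ be the largest integer in $[2,k]$ with $B(D_0,\hat\Delta)\le2\beta_0$. Run $\PF(\hat\Delta)$ until it terminates or a round ends with $\beta>2\beta_0$. In the second case, walk back to the root. Then discard every explored edge that has no unexplored edge below it. The next epoch runs on the remaining tree and treats all its edges as unexplored.

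At the start of each round of this run we have $\beta\le2\beta_0$. Monotonicity of $B/D$ gives $\bar D\le2D_0$, so the epoch stays within depth $3D_0$. Also $B(D_0,\min\{k,\bar\Delta\})\le\beta$, so $\min\{k,\bar\Delta\}\le\hat\Delta$ and all calls are legal. By Lemma~\ref{lem:main} and \eqref{eq:Bfacts}, they cost $O(kB(3D_0,\hat\Delta))=O(k\beta_0)$.

Consider an edge that is explored in the epoch and is not discarded. By Claim~\ref{cl:robot}, it has a robot below it when the run is interrupted, so there are at most $3kD_0$ such edges. By Claim~\ref{cl:count}, an epoch that discards $E'$ edges therefore lasts at most $2E'/k+O(\beta_0)$ rounds. Here the last epoch is deemed to discard all its edges. Each edge is discarded once, and $\beta_0$ more than doubles from one epoch to the next. Summing over the epochs proves Theorem~\ref{th:upper}.\qed

\section{A two-player game with tokens on a growing tree}\label{sec:game}

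This section defines $\RA$ as a strategy in the tree-mining game of \cite{C24} and proves Lemma~\ref{lem:main}.

\paragraph{Game description.}
The board is a rooted tree, some of whose leaves are live, with $k$ tokens on the live nodes. We write $y_v$ for the number of tokens in the subtree of $v$. Initially the board is a single live node.

In a move $(\ell,m)$, the adversary retires a live node $\ell$ and gives it $m$ live children, where $0\le m\le\min\{y_\ell-1,\Delta\}$. We call the move an \emph{expansion} if $m\ge1$ and a \emph{deletion} if $m=0$. The player sends one token from $\ell$ to each new child, and sends the other tokens of $\ell$ to live nodes of its choice. Deleting the only live node ends the game at no cost, and we ignore this last move.

\paragraph{Goal of the game.}
The player pays the total distance travelled by the tokens. Tokens stand for anchors and moves stand for legal calls. Lemma~\ref{lem:main} thus asks for a strategy of cost $O(kD\Lambda\log k)$ on boards of depth at most $D$.

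\paragraph{The padded flow.}
Put $p=4\log k$ and $\eps=1/p$. Then $k^\eps=e^{1/4}<4/3$ and $1\le s\le p$. A node is \emph{active} if it is an ancestor of a live node. We define a resistance $r$ on the active nodes, from the bottom up:
\begin{equation}\label{eq:r}
r_\ell=s\quad\text{if $\ell$ is live},\qquad
r_v^{-p}=\sum_{c\text{ active child of }v}(1+r_c)^{-p}\quad\text{otherwise}.
\end{equation}
We then define a flow $z$ of mass $k$, from the top down:
\begin{equation}\label{eq:z}
z_\rt=k,\qquad z_c=z_v\Big(\frac{r_v}{1+r_c}\Big)^p\quad\text{for each active child $c$ of $v$}.
\end{equation}
Inactive nodes have flow $0$. The \emph{energy} is $\Phi=k^{1+\eps}r_\rt$, and the \emph{height} of an active node is $h_v=r_vz_v^\eps$.

The flow $z$ minimizes $\sum_{v\ne\rt}z_v^{1+\eps}+s\sum_{\ell\text{ live}}z_\ell^{1+\eps}$. It is thus the flow of \cite{CM26} on the board in which every live node is padded with a path of length $s$. The proofs use only \eqref{eq:r} and \eqref{eq:z}.

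For an active child $c$ of $v$, equation \eqref{eq:z} gives
\begin{equation}\label{eq:h}
h_v=(1+r_c)z_c^\eps=h_c+z_c^\eps .
\end{equation}
Summing along the path from $v$ to a live descendant $\ell$, we get
\begin{equation}\label{eq:hdist}
(\dist(v,\ell)+s)\,z_\ell^\eps\le h_v\le\tfrac43(\dist(v,\ell)+s).
\end{equation}
Finally, $r_\rt$ starts at $s$, and $r_v\le1+r_c$ implies $r_\rt\le D+s$. Hence
\begin{equation}\label{eq:energy}
\text{$\Phi$ never exceeds its initial value by more than $\tfrac43kD$.}
\end{equation}

\paragraph{Strategy of the player.}
After a move $(\ell,m)$, the player recomputes $z$ and acts in two steps. The \emph{excess} of a node is $\eta_v=y_v-z_v$.

\emph{Placement.} In an expansion, send one token to each child, and send all the other tokens of $\ell$ to one child $\ell^*$. In a deletion, send all tokens of $\ell$ to a nearest live node $\ell^*$.

\emph{Repair} (the rule of \cite{CM26}). While $\eta_{\ell^*}\ge3/2$, move one token from $\ell^*$ along the following route, with excesses evaluated before it moves. Go up to the lowest ancestor $u$ with $\eta_u<3/2$. Then go down through nodes of negative excess to a live node.

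The node $u$ exists because $\eta_\rt=0$. One child of $u$ has excess at least $3/2$, so another has negative excess. A node of negative excess is live or has a child of negative excess. So the route exists. Lemma~\ref{lem:inv} will show that only tokens coming from $\ell$ need to move.

\subsection{Effect of one move on the flow}

\begin{lemma}\label{lem:move}
Suppose that $z_v^\eps\ge1/3$ for all live nodes $v$, and that the adversary plays $(\ell,m)$. Let primes denote values after the move.
\begin{enumerate}
\item[(i)] If $v$ is not an ancestor of $\ell$, then $z'_v\ge z_v$. Each new child $c$ has $(z'_c)^\eps\ge z_\ell^\eps/2$.
\item[(ii)] $\sum_v(z_v-z'_v)^+\le21\,p\Lambda\,(\Phi'-\Phi)$. In particular, $\Phi'\ge\Phi$.
\item[(iii)] If $m\ge1$, then $\Phi'-\Phi\ge sz_\ell/(9p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We interpolate between the two flows. On the old board, replace $r_\ell=s$ by $r_\ell=t$ in \eqref{eq:r}, and let $t$ increase from $s$ to $t^*=(1+s)m^{-\eps}$. For a deletion we take $t^*=\infty$. For an expansion we have $t^*=r'_\ell$, and $m\le\min\{k,\Delta\}=k^{1/s}$ gives
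\begin{equation}\label{eq:tstar}
t^*\ge(1+s)e^{-1/(4s)}\ge(1+s)\Big(1-\frac1{4s}\Big)\ge s+\frac12 .
\end{equation}
In both cases the energy and the flows of the old nodes tend to their new values as $t\to t^*$. For a deletion, this is because the nodes that become inactive have resistance tending to infinity, so their terms vanish in \eqref{eq:r}.

Number the ancestors of $\ell$ as $0,1,\dots,j$, from $\ell$ to the root, and write $r_i,z_i,h_i$ for their values at time $t$. Dots denote derivatives in $t$. Differentiating \eqref{eq:r} gives
\[
\dot r_i=\Big(\frac{r_i}{1+r_{i-1}}\Big)^{p+1}\dot r_{i-1}=\Big(\frac{z_{i-1}}{z_i}\Big)^{1+\eps}\dot r_{i-1}.
\]
As $\dot r_0=1$, it follows that
\begin{equation}\label{eq:dphi}
z_i^{1+\eps}\,\dot r_i=z_0^{1+\eps}=\dot\Phi\qquad(0\le i\le j).
\end{equation}

\emph{Monotonicity.} Every $r_i$ increases with $t$. Since $h_j=k^\eps r_j$ and $h_{i-1}=h_i\,r_{i-1}/(1+r_{i-1})$, every $h_i$ increases too. By \eqref{eq:hdist} at $t=s$, we have throughout
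\begin{equation}\label{eq:hlow}
h_i\ge(i+s)/3 .
\end{equation}
The ratio $z_{i-1}/z_i$ is the share of the term $(1+r_{i-1})^{-p}$ in the sum \eqref{eq:r}, whose other terms are constant. So every $z_i$ is non-increasing.

Let $c$ be an active child of node $i$ that is off the path. Then $z_c=(h_i/(1+r_c))^p$ with $r_c$ constant, and the flows below $c$ are fixed multiples of $z_c$. All these flows increase. For a new child $c$ of $\ell$, we have $(1+s)(z'_c)^\eps=h'_\ell\ge h_\ell=sz_\ell^\eps$. As $s\ge1$, this proves (i).

\emph{A bound in terms of the depth.} The left side of (ii) is the integral over $t$ of $J=-\sum_{i=1}^j\dot z_{i-1}$. By \eqref{eq:h} we have $z_{i-1}=(h_i/(1+r_{i-1}))^p$. Using $\dot h_i\ge0$, and then \eqref{eq:h}, \eqref{eq:dphi} and \eqref{eq:hlow}, we obtain
\[
-\dot z_{i-1}\le\frac{p\,z_{i-1}\,\dot r_{i-1}}{1+r_{i-1}}
=\frac{p\,z_{i-1}^{1+\eps}\,\dot r_{i-1}}{h_i}
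\le\frac{3p\,\dot\Phi}{i+s}.
\]
Summing over $1\le i\le j\le D$ yields
\begin{equation}\label{eq:J1}
J\le3p\log(1+D/s)\,\dot\Phi .
\end{equation}

\emph{A bound in terms of $k$.} This part adapts the telescoping argument of \cite{CM26}. The flow $w_i=z_i-z_{i-1}$ that leaves the path at node $i$ is a constant multiple of $h_i^p$. Also $\dot h_i\le z_i^\eps\dot r_i=\dot\Phi/z_i$, because $z_i$ is non-increasing. Since $z_{i-1}=k-(w_i+\dots+w_j)$,
\[
J=\sum_{i=1}^ji\,\dot w_i=p\sum_{i=1}^j\frac{i}{h_i}\,w_i\dot h_i\le3p\,\dot\Phi\sum_{i=1}^j\frac{w_i}{z_i}.
\]
If all $w_i$ vanish, then $J=0$. Otherwise let $i_0$ be the first index with $w_{i_0}>0$. Then $w_{i_0}$ includes the flow of a live node other than $\ell$, so $z_{i_0}\ge3^{-p}$. The term of index $i_0$ is at most $1$, and each later term is at most $\log(z_i/z_{i-1})$. The sum is therefore at most $1+\log(3^pk)\le7\log(1+k)$. Together with \eqref{eq:J1}, this gives $J\le21p\Lambda\dot\Phi$. Integrating proves (ii).

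\emph{Energy gained in an expansion.} Since $h_0$ increases, $z_0=(h_0/t)^p\ge z_\ell(s/t)^p$. By \eqref{eq:tstar} and $s\le p$, we have $t^*\ge s+s/(2p)$. So \eqref{eq:dphi} gives
\[
\Phi'-\Phi\ge z_\ell^{1+\eps}\int_s^{s+s/(2p)}\Big(\frac st\Big)^{p+1}dt
=z_\ell^{1+\eps}\,\frac sp\Big(1-\Big(1+\frac1{2p}\Big)^{-p}\Big).
\]
Now (iii) follows from $(1+\frac1{2p})^p\ge\frac32$ and $z_\ell^\eps\ge\frac13$.
\end{proof}

\begin{lemma}\label{lem:inv}
The strategy obeys the rules of the game. Before each move, every live node $v$ satisfies $y_v<z_v+3/2$ and $z_v^\eps\ge1/3$. In each expansion, $z_\ell\ge y_\ell/4$.
\end{lemma}

\begin{proof}
The two invariants hold initially. Assume that they hold before the move $(\ell,m)$. By Lemma~\ref{lem:move}(i), updating $z$ preserves both at the other old live nodes.

In an expansion $y_\ell\ge2$, so $z_\ell>y_\ell-3/2\ge y_\ell/4\ge1/2$. Each new child then has $(z'_c)^\eps\ge2^{-\eps}/2\ge k^{-\eps}/2>1/3$. A new child with one token has excess below $1$.

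After the placement, $\ell^*$ is thus the only live node that can have excess $3/2$ or more. A repair lowers this excess by $1$ and leaves its destination with excess below $1$. In an expansion, the repairs stop at the latest when $\ell^*$ has one token left. In a deletion, they stop at the latest when $\ell^*$ has only its former tokens left. So they restore the invariant using only tokens that the player is free to move.
\end{proof}

\subsection{Cost of the strategy and proof of Lemma~\ref{lem:main}}

Let $U$ be the sum of $\sum_v(z_v-z'_v)^+$ over all moves. Let $Y$ be the sum of $y_\ell$ over all expansions. Lemmas~\ref{lem:move} and~\ref{lem:inv}, with \eqref{eq:energy}, give
\begin{equation}\label{eq:UY}
U\le28\,p\Lambda kD,\qquad Y\le48\,pkD/s .
\end{equation}

\paragraph{Placements.}
Let $P$ be the total length of the placements. Expansions contribute $Y$. A deletion contributes at most $(z_\ell+3/2)\dist(\ell,\ell^*)$, and we bound the two terms separately.

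In a deletion the mass $z_\ell$ must travel at least $\dist(\ell,\ell^*)$, so $z_\ell\dist(\ell,\ell^*)\le\|z-z'\|$. Since $\|z\|$ starts at $0$ and never exceeds $kD$, the sum of $\|z-z'\|$ over all moves is at most $2U+kD$.

For the second term, let $u$ be the lowest ancestor of $\ell$ that stays active. The deletion makes exactly $\gamma=\dist(u,\ell)\ge1$ nodes inactive. Let $\ell'$ be another live descendant of $u$. Before the move, \eqref{eq:hdist} gives
\[
\tfrac13(\dist(u,\ell')+s)\le h_u\le\tfrac43(\gamma+s).
\]
Hence $\dist(\ell,\ell^*)\le5\gamma+3s$. This distance is also at most $2D$, so it is at most $8\min\{s,D\}\gamma$. At most $Y$ nodes are ever created, and each becomes inactive at most once. The values $\gamma$ therefore sum to at most $Y$, and
\begin{equation}\label{eq:P}
P\le2U+kD+13\min\{s,D\}\,Y .
\end{equation}

\paragraph{Repairs.}
The potential $\Psi=\sum_v(\eta_v-1)^+$ is non-negative and starts at $0$. The updates of $z$ raise it by at most $U$ in total. A placement raises it by at most the number of its downward steps. In a repair, each upward step lowers $\Psi$ by at least $1/2$, since it leaves a node of excess at least $3/2$. The downward steps of a repair do not change $\Psi$, since they enter nodes of negative excess.

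Placements and repairs together thus make at most $2U+2P$ upward steps. Downward steps outnumber upward steps by at most $kD$. By \eqref{eq:UY} and \eqref{eq:P}, the total cost is at most
\[
kD+4U+4P\le5kD+12U+52\min\{s,D\}Y=O\Big(kD\big(1+p\Lambda+p\min\{1,D/s\}\big)\Big).
\]
By \eqref{eq:Bfacts} this is $O(kB(D,\Delta))$, which proves Lemma~\ref{lem:main}.\qed

\section{A matching lower bound}\label{sec:lower}

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ with the following property. Let $k\ge2$, $\Delta\ge3$ and $D\ge120s$ be integers, where $s=\log k/\log\min\{k,\Delta\}$. For every deterministic algorithm with $k$ synchronous robots, there is a tree of depth at most $D$ and maximum degree at most $\Delta$ on which it takes at least
\[
\frac{2n}{k}+c\,D\log k\,\log\big(1+\min\{k,D/s\}\big)
\]
rounds, where $n$ is the number of nodes of that tree. This holds even if the algorithm knows $D$ and~$\Delta$.
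\end{theorem}

We first prove a lower bound in a game where the player moves a unit of divisible mass. We then show that an exploration algorithm can be made to play this game.

\subsection{A two-player game with divisible mass}

\paragraph{Game description.}
The board is again a rooted tree with some live leaves, and starts as a single live node. In one move the adversary retires one or more live nodes and gives each of them any number of live children, possibly none. At least one live node must remain. The player answers with a probability distribution on the live nodes. If its flow changes from $x$ to $x'$, it pays $\|x-x'\|$.

\paragraph{Goal of the game.}
A \emph{$(d,N,f)$-adversary} is a deterministic strategy that, against every sequence of answers,
\begin{itemize}
\item creates at most $N$ nodes, all of depth at most $d$;
\item stops with a single live node, of depth exactly $d$;
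\item has made the player pay at least $fd$ when it stops.
\end{itemize}
Each move retires a node, so such an adversary makes at most $N$ moves. Each answer costs at most $2d$. Hence $f\le2N$, and clearly $d\le N$.

\begin{proposition}\label{prop:adv}
Let $C_0=2\cdot96^2$. If $j\ge0$ is an integer and $\log_2k\ge C_0(j+1)$, then there is a $(5^j,k,f)$-adversary with $f\ge4$ and $f=\Omega((j+1)\log k)$.
\end{proposition}

The proposition follows by iterating the next lemma.

\begin{lemma}\label{lem:step}
Let $a\ge1$ be an integer and let $\theta\ge96$. If there is a $(d,N,2a\theta^2)$-adversary, then there is a $\big(5d,\ 5\cdot2^aN,\ 2a(\theta+\frac1{400})^2\big)$-adversary.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the given adversary and put $f=2a\theta^2$. The new adversary grows $2^a$ branches that share only the root. Each branch consists of five \emph{blocks}. A block is a copy of the board of a simulated play of $\mathcal A$, and each block after the first is rooted at the final live node of the previous one. Only one branch will complete its fifth block. The requirements on depth and size will then hold, and it remains to bound the cost.

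\emph{The first four blocks.} For each of these blocks, all branches copy the same simulated play. The answer given to $\mathcal A$ is the sum of the player's flows on the $2^a$ copies. By the triangle inequality the real cost is at least the simulated cost. The player thus pays at least $4fd$.

\emph{The tournament.} The fifth block begins with $a$ phases. At the start of a phase, all surviving branches follow the same simulated play. We split them into two groups of equal size, and each group continues its own copy of that play.

For a group $q\in\{1,2\}$, let $\mu_q$ be the player's mass on its branches. Let $\hat x^q$ be the sum of the player's flows on its fifth blocks, divided by $\mu_q$. If $\mu_q=0$, let $\hat x^q$ be the uniform distribution on the live nodes of the group's simulated board. Both quantities are defined at all times of the phase.

In a \emph{step} of group $q$, we apply the next move of its simulated play to all its branches. After the player has answered, we give $\hat x^q$ to $\mathcal A$ as the answer. A \emph{turn} of group $q$ repeats steps until the cost of its simulated play has grown by at least $d$. We write this growth as $\xi d$, so that $1\le\xi\le3$.

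Let $t_q$ be the sum of the values $\xi$ over the turns of group $q$ in the current phase, and let $\delta=t_1-t_2$. The phase follows this rule:
\begin{quote}
While $t_1+t_2<\theta^2$ and $|\delta|<\theta$, give a turn to group~1 if $\mu_1\ge\frac12-\frac{\delta}{4\theta}$, and to group~2 otherwise. Afterwards, choose a group with the largest $t_q$ and retire all its live nodes without children.
\end{quote}
A phase adds at most $(\theta^2+3)d<2\theta^2d$ to the cost of any simulated play. This cost therefore stays below $fd$ during all $a$ phases, and $\mathcal A$ does not stop during them. As $\mathcal A$ makes at most $N$ moves in any play, every turn ends.

\emph{Cost of a turn.} Fix a group and drop the index $q$. Each of its branches has a path of $4d$ edges that carries the whole mass of that branch. So when an answer changes $(\mu,\hat x)$ to $(\mu',\hat x')$, the cost on the edges of the group is at least
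\begin{equation}\label{eq:fold}
4d\,|\mu-\mu'|+\|\mu\hat x-\mu'\hat x'\|\ \ge\ 3d\,|\mu-\mu'|+\mu\,\|\hat x-\hat x'\|,
\end{equation}
where we used $\|\hat x'\|\le d$.

The \emph{window} of a turn runs from the end of the group's previous turn in the phase to the end of this turn. For the group's first turn, it runs from the start of the phase. Let $\mu^*$ be the group's mass when the turn starts, and let $V$ be the total variation of $\mu$ over the window. Then $\mu\ge(\mu^*-V)^+$ throughout the window.

Suppose that the turn is not the group's first. Its simulated answers, and the one that precedes them, are all values of $\hat x$ in the window. So $\hat x$ travels at least $\xi d$ in the window. By \eqref{eq:fold}, the cost on the group's edges during the window is at least
\[
3dV+(\mu^*-V)\,\xi d\ge\mu^*\xi d .
\]
For the group's first turn we disregard the first simulated answer, which costs at most $2d$. The same computation with $(\xi-2)^+$ in place of $\xi$ gives a cost of at least $\mu^*\xi d-2d$.

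The windows of one group are disjoint, and the two groups have no edge in common. A phase therefore costs at least $(\sum\mu^*\xi-4)\,d$, where the sum is over all its turns.

\emph{Cost of a phase.} Put $\sigma=1$ for a turn of group~1 and $\sigma=-1$ for a turn of group~2. The turn changes $\delta$ to $\delta'=\delta+\sigma\xi$. As $\mu_1+\mu_2=1$, the rule ensures $\mu^*\ge\frac12-\frac{\sigma\delta}{4\theta}$. Since $2\sigma\delta\xi=\delta'^2-\delta^2-\xi^2$ and $\xi^2\ge\xi$,
\[
\mu^*\xi\ge\frac\xi2+\frac{\xi-(\delta'^2-\delta^2)}{8\theta}.
\]
Now sum over the turns, and let $t_1,t_2,\delta$ denote the final values. We have $|\delta|\le\theta+3\le2\theta$ and $(t_1+t_2)/2=\min\{t_1,t_2\}+|\delta|/2$. Therefore
\[
\sum\mu^*\xi\ \ge\ \min\{t_1,t_2\}+\frac{|\delta|}4+\frac{t_1+t_2}{8\theta}\ \ge\ \min\{t_1,t_2\}+\frac\theta8 .
\]
The last inequality holds because the phase ends with $|\delta|\ge\theta$ or $t_1+t_2\ge\theta^2$.

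\emph{The last branch.} After $a$ phases one branch survives. Its simulated play has cost $\tau d$, where $\tau$ is the sum of $\min\{t_1,t_2\}$ over the phases. The phases have cost the player at least $(\tau+a(\theta/8-4))\,d$. We now run this play to its end. The branch holds all the mass, so each simulated answer after the next one is paid in full by the player. This costs at least $(f-\tau-2)\,d$.

Since $\theta\ge96$, the total cost is at least
\[
\Big(5f+a\Big(\frac\theta8-6\Big)\Big)d\ \ge\ \Big(5f+\frac{a\theta}{16}\Big)d
\ =\ 5d\cdot2a\Big(\theta^2+\frac\theta{160}\Big)\ \ge\ 5d\cdot2a\Big(\theta+\frac1{400}\Big)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adv}]
Let $a=\lfloor\log_2k/(C_0(j+1))\rfloor\ge1$. Consider the adversary that gives the root $2^{C_0a}$ children, and then repeatedly retires the half of the live nodes that holds the most mass, until one remains. Each halving costs the player at least $1$. This is a $(1,2^{C_0a},2a\cdot96^2)$-adversary.

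Apply Lemma~\ref{lem:step} $j$ times. The depth becomes $5^j$, and the number of nodes created is at most $2^{C_0a}(5\cdot2^a)^j\le2^{C_0a(j+1)}\le k$. We obtain $f=2a(96+j/400)^2$, which is at least $4$ and is $\Omega(a(j+1)^2)=\Omega((j+1)\log k)$.
\end{proof}

\subsection{Connection to synchronous exploration}

In the game, a live node waits until the adversary retires it. Synchronous robots cannot be made to wait. Instead, we place under each live node a subtree so large that the robots in it cannot finish it before the node is retired.

\begin{lemma}\label{lem:embed}
Let $k\ge8$ and $\Delta\ge3$. Suppose that there is a $(d,k,f)$-adversary with $f\ge4$, and that $D\ge120sd$. Then every deterministic algorithm takes at least $2n/k+fD/16-1$ rounds on some tree of depth at most $D$ and maximum degree at most $\Delta$.
\end{lemma}

\begin{proof}
Put $b=\min\{k,\Delta\}-1\ge2$ and $g=\lfloor D/(4d)\rfloor$. Then $g\ge29s\ge29$ and $D\le8gd\le8gk$. From $b^2\ge\min\{k,\Delta\}=k^{1/s}$ we get $b^{g/2}\ge k^7$. Also $b^{g/2}\ge2^{g/2}\ge8g$. Multiplying these two bounds gives
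\begin{equation}\label{eq:big}
b^g\ge k^6D .
\end{equation}

\emph{Construction.} We run the algorithm on a provisional tree, which we modify between rounds, and only strictly below unvisited nodes. The algorithm is deterministic, so its run on the final tree is the same.

Each node $v$ of the game is represented by a node $\bar v$ of the tree, and the root is represented by the root. While $v$ is live, the subtree of $\bar v$ is a complete $b$-ary tree of height $g$, called the \emph{bush} of $v$. A \emph{tip} of this bush is an unvisited node of the bush that either equals $\bar v$ or has a visited parent.

When the adversary retires $v$ and gives it $m$ children, we remove everything strictly below each tip of its bush. If $m\ge1$, we then attach a \emph{connector} below one tip. The connector is the union of $m$ root-to-leaf paths of a complete $b$-ary tree of height $g$, which is possible because $m\le k\le b^g$. For each child $c$ of $v$, we extend a different leaf of the connector by a path of $g$ edges, called the \emph{corridor} of $c$. The corridor ends at $\bar c$, where a new bush is attached. All degrees are at most $b+1\le\Delta$, and all depths are at most $3gd+g\le D$.

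After each move of the adversary, we run the algorithm until a round ends with every robot in the bush of a live node. The fractions of the team in these bushes form the player's answer. If no such round occurs within $k^3D$ rounds, we declare a \emph{timeout}. The tree becomes final when a timeout occurs or when the adversary stops.

The adversary makes at most $k$ moves. So at most $1+k^5D$ nodes are visited before the tree is declared final. By \eqref{eq:big}, every live bush has a tip throughout that time. Hence the construction is well defined, and the algorithm does not terminate during it.

\emph{Wasted actions.} Let $\T$ be the number of rounds on the final tree. The robots perform $k\T$ actions, each of which is a crossing or a wait. For each edge, call one earliest downward crossing and one earliest upward crossing \emph{useful}. Call all other actions \emph{wasted}, and let $W$ be their number. Then $k\T=2(n-1)+W$, so it suffices to prove $W\ge kfD/16$.

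\emph{Case 1: there is no timeout.} When the player answers $x$, exactly $kx_v$ robots are below each edge of the corridor of $v$. This also holds before $v$ is created, when both numbers are $0$. Between consecutive answers $x$ and $x'$, each such edge is thus crossed at least $k|x_v-x'_v|$ times. In total, corridor edges are crossed at least $gkfd$ times. There are at most $gk$ such edges, so
\[
W\ge gk(fd-2)\ge gkfd/2\ge kfD/16 .
\]

\emph{Case 2: a timeout occurs.} Consider the $k^3D$ rounds that lead to it. The tree does not change during them. In each of these rounds some robot ends outside the live bushes. Its action is either wasted or a useful crossing of an edge that is not in a live bush. We count such edges that had not been crossed in both directions when these rounds began.

Connectors and corridors have at most $2gk\le kD$ edges. At most $kD$ edges had been crossed downwards but not upwards, since each had a robot below it. The remaining edges are unexplored edges of retired bushes. Because we pruned below the tips, each of them has a visited upper endpoint. So there are at most $bK$ of them, where $K$ is the number of visited nodes incident to an unexplored edge at that time.

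At most $kD+1\le2kD$ of these $K$ nodes have a robot in their subtree. For each of the others, the edge above it must later be crossed downwards again, and that crossing is wasted. Hence $K\le2kD+W$. Using $b\le k-1$, we conclude that
\[
k^3D\le W+2\big(2kD+b(2kD+W)\big)\le2kW+4k^2D .
\]
As $k\ge8$, this gives $W\ge k^2D/4$. As $f\le2k$, this is at least $kfD/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
If $\log_2k<C_0$, then $B(D,\Delta)=O(D)$. A path of depth $D$ takes at least $2D\ge2n/k+D-1$ rounds, which is enough.

Otherwise, let $j\ge0$ be the largest integer such that $5^j\le D/(120s)$ and $C_0(j+1)\le\log_2k$. By maximality, $D/s<120\cdot5^{j+1}$ or $\log_2k<C_0(j+2)$. In both cases $\Lambda=O(j+1)$. Proposition~\ref{prop:adv} and Lemma~\ref{lem:embed}, with $d=5^j$, give a tree on which the overhead is at least
\[
fD/16-1\ \ge\ fD/32\ =\ \Omega\big(D(j+1)\log k\big)\ =\ \Omega\big(B(D,\Delta)\big).\qedhere
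\]
\end{proof}

\end{document}
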